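# A Convergent Relaxation Hierarchy for the Dynamic Knapsack Problem with Stochastic Item Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the knapsack problem in which $n$ items have deterministic values and independent random sizes, each size is observed upon insertion, and the first overflow ends the process. The standard linear programming bounds approximate the value function by a function of the remaining items plus a function of the remaining capacity. No bound of this form has a worst-case gap below 2. We instead use a polynomial of degree $d$ in the item indicators whose coefficients depend on the remaining capacity. For integer sizes and capacity $b$, we prove that a degree polynomial in $1/\varepsilon$ and $\log b$ gives a bound within a factor $1+\varepsilon$ of the optimal value, regardless of the number of items and their distributions. The guarantee is attained by a semidefinite program of size $b\,n^{O(d)}$. For arbitrary size distributions, an analogous degree bound holds relative to the optimal value at a slightly larger capacity. We also show that the relative gap can be $\Omega(d^{-3})$ when $b=2$, so a polynomial dependence on $1/\varepsilon$ is necessary.

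## 1 Introduction

Value function approximations are one of the main sources of bounds for high-dimensional dynamic programs. The value function is restricted to the span of a few basis functions, and the best member of the span that satisfies the Bellman inequalities bounds the value of every policy. A rich enough basis makes the bound exact. For a combinatorial problem, however, it is rarely known whether the bound becomes nearly exact before the basis becomes exponentially large.

We study this question for the knapsack problem with stochastic item sizes [9], in which the decision maker inserts items one at a time and adapts to the sizes observed so far. An affine approximation gives the Multiple-Choice Knapsack (MCK) bound, and an arbitrary function of capacity gives the pseudo-polynomial (PP) bound [4, 15]. Blado and Toriello [5] proved that MCK is asymptotically tight under moment and growth conditions. They also introduced a quadratic (Quad) bound with interactions between pairs of items. All three bounds left substantial gaps in their experiments, and they closed by asking for a systematic way to strengthen the approximation, with an $\varepsilon$-optimality guarantee.

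We prove such a guarantee for a natural continuation of Quad, in which the value function is a polynomial of degree $d$ in the item indicators at each capacity. Our contributions are as follows.

i) For integer sizes and capacity $b$, degree $d=(\varepsilon^{-1}\log_2(2b+2))^{O(1)}$ gives a bound within a factor $1+\varepsilon$ of the optimal value. The degree does not depend on the number of items, their values or their distributions, and no extra capacity is used. For arbitrary distributions and any $\sigma>0$, degree $(\varepsilon^{-1}\log_2(2+b/\sigma))^{O(1)}$ gives a bound of at most $1+\varepsilon$ times the optimal value at capacity $b+\sigma$.

ii) The exponentially many Bellman inequalities can be certified by sums of squares of the same degree. With integer data, the guarantee is therefore attained by an explicit semidefinite program. Its size is quasi-polynomial when $\varepsilon$ is fixed and $b$ is polynomial in the number of items.

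iii) If the item terms do not depend on capacity, as in MCK, PP and Quad, the worst-case gap is at least 2 at every degree. If they do, the relative gap can still be $\Omega(d^{-3})$, even for $b=2$. For each fixed integer $b\ge2$, the worst-case relative gap thus cannot decay faster than a power of $d$, and by i) it does decay like one.

The exponents in i) are large, so the result is a worst-case convergence guarantee rather than a practical method. It concerns bounds, and we do not construct policies.

After a brief literature review, Section 2 defines the problem and the bounds. Section 3 contains the convergence analysis, Section 4 gives the lower bounds, and Section 5 concludes.

### 1.1 Literature Review

Dean, Goemans and Vondrák [9] gave linear relaxations with a constant gap. Ma [15] proved that the gap of the time-indexed relaxation is at most 2 and that this is tight. To our knowledge, this is the best published guarantee for a relaxation of subexponential size. Approximation schemes for policies that may use capacity $(1+\varepsilon)b$ appear in [3, 13], the latter with running time $n^{2^{\mathrm{poly}(1/\varepsilon)}}$; see [2] for a recent account. The work closest to ours is the exact algorithm in [6], which refines a value function approximation by generating columns and constraints. We know of no earlier bound on the size of the approximation needed for a given accuracy.

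Approximate linear programming originates in [8, 19]. The error bounds in [8] depend on how well the basis approximates the value function, and use Lyapunov functions, as we do in Section 3.3. Convergence rates are known for sum-of-squares hierarchies in optimal control with a fixed state dimension [11], and for the Lasserre hierarchy applied to the deterministic knapsack problem [10].

Our proofs borrow several ideas. Mean-preserving rounding of sizes and the grouping of insertions into blocks come from [3, 13]. Our sampled instance can be viewed as a partial information relaxation in the sense of [1, 7]. We analyze it with the contraction principle [12, 16], applied to an offset Rademacher average in the spirit of [14]. The use of Chebyshev polynomials and symmetrization for functions on the Boolean cube is standard; see [17].

## 2 Problem Formulation and Preliminaries

We have a knapsack of capacity $b>0$ and items $N=\{1,\dots,n\}$. Item $i$ has value $c_i>0$ and random size $A_i\ge0$, and the sizes are independent. If an attempted item fits, its value is collected and the capacity decreases by its size. Otherwise the process ends. With remaining items $M$ and remaining capacity $s\ge0$, the optimal expected value satisfies $v^*_\varnothing(s)=0$ and

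$$v^*_M(s)=\max_{i\in M}\big\{c_i\mathsf P(A_i\le s)+\mathsf E\,v^*_{M\setminus i}(s-A_i)\big\}.\tag{1}$$

**Notation.** Unless stated otherwise, functions of the state are zero when $s<0$. We write $\mathsf F_i(s)=\mathsf P(A_i\le s)$ and $\bar{\mathsf F}_i=1-\mathsf F_i$. For $i\notin M$, the *drop* of a function $v$ is
$$\Delta_iv_M(s):=v_{M\cup i}(s)-\mathsf E\,v_M(s-A_i).$$
We call $v$ *monotone* if it is nonnegative and nondecreasing in both $M$ and $s$. Monotone functions have nonnegative drops. All constants in $O(\cdot)$ terms are absolute.

The linear programming formulation of (1) is

$$\min_{v\ge0}\big\{v_N(b):\ \Delta_iv_M(s)\ge c_i\mathsf F_i(s),\ \ i\in N,\ M\subseteq N\setminus i,\ s\in[0,b]\big\}.\tag{2}$$

By induction on $|M|$, the function $v^*$ is monotone and every feasible $v$ satisfies $v\ge v^*$. For any partition $N=N_1\cup N_2$, the function $v^*_{M\cap N_1}+v^*_{M\cap N_2}$ is feasible. Hence $v^*$ is subadditive in $M$, and in particular

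$$0\le v^*_{M\cup i}(s)-v^*_M(s)\le c_i\mathsf F_i(s).\tag{3}$$

### 2.1 Separable Bounds

MCK, PP and Quad all restrict (2) to functions of the form

$$v_M(s)=f(M)+w(s).\tag{4}$$

In MCK both terms are affine. In PP, $w$ is an arbitrary nondecreasing function, and in Quad, $f$ is a submodular quadratic [4, 5]. We call such approximations *separable*.

### 2.2 Polynomial Bounds

Encode $M$ by $y\in\{0,1\}^N$, where $y_i=1$ if $i\notin M$, and write $y_S=\prod_{i\in S}y_i$. Let $\mathrm{Poly}_d(b)$ be the infimum of (2) over functions

$$v_M(s)=\sum_{|S|\le d}w_S(s)\,y_S,\tag{5}$$

where the coefficients $w_S$ are bounded Borel functions. This family contains the MCK and PP approximations when $d=1$, and the Quad approximation when $d=2$.

For polynomials in $y$, write $P\succeq P'$ if $P-P'$ agrees on the cube with a sum of squares of polynomials. Let $\mathrm{SOS}_d(b)$ be the infimum of $v_N(b)$ over the functions (5) that satisfy

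$$v(s)\succeq0,\qquad\Delta_iv(s)\succeq c_i\mathsf F_i(s),\qquad i\in N,\ s\in[0,b],\tag{6}$$

using squares of polynomials of degree at most $d$. Here $\Delta_iv(s)$ is a polynomial in $(y_j)_{j\ne i}$. Clearly $v^*_N(b)\le\mathrm{Poly}_d(b)\le\mathrm{SOS}_d(b)$.

When the sizes and $b$ are integers, only integer $s$ matter. In that case $\mathrm{SOS}_d(b)$ is the value of a semidefinite program with $(n+1)(b+1)$ blocks, each of order at most $(n+1)^d$.

## 3 Convergence Analysis

Fix $\sigma>0$, and let $\varepsilon>0$ be smaller than a suitable absolute constant. We construct a low-degree solution of (6) with value $(1+O(\varepsilon))v^*_N(b+\sigma)$ in three steps. First, we round the sizes so that items of small value usually have size zero. Second, we replace the items by a sparse random sample of magnified items. Third, we turn the value function of the sample into a polynomial.

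Let $\sigma_0=\lceil2\varepsilon^{-1}\ln(1/\varepsilon)\rceil$, and let $J$ be the least integer with $2^J\ge2\sigma_0(1+b/\sigma)$. Rescale sizes and capacities so that $b+\sigma=B:=2^J$, and put $B'=B-\sigma_0$. Then $b\le B'-\sigma_0$. If $v^*_N(B)=0$, then $v=0$ satisfies (6). Otherwise, rescale the values so that $v^*_N(B)=1$.

We absorb errors with a crude affine solution, essentially the bound in [9]. Define
$$\rho_i=c_i\mathsf F_i(B)\le1,\qquad\mu_i=\mathsf E\min\{A_i/B,1\},\qquad t_i=\rho_i+\mu_i\ge\min\{c_i,1\}.$$
Let $N_+=\{i:\rho_i>6\mu_i\}$, and for $s\in[0,B]$ let
$$\ell_M(s)=7(1+s/B)+\sum_{j\in M\cap N_+}\rho_j.$$

**Lemma 3.1.** *We have $\ell\le16$. Moreover,*
$$\Delta_i\ell_M(s)=\tau_i(s)+\bar{\mathsf F}_i(s)\sum_{j\in M\cap N_+}\rho_j,$$
*where $\tau_i(s)\ge\max\{t_i,\bar{\mathsf F}_i(s)\}$ does not depend on $M$.*

*Proof.* Suppose $\sum_{j\in N_+}\rho_j>2$. Then some subset of $N_+$ has total $\rho$ in $(2,3]$, and hence total $\mu$ below $1/2$. By Markov's inequality, all of its items fit in capacity $B$ with probability above $1/2$. This contradicts $v^*_N(B)=1$, so $\ell\le16$.

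The function $1+s/B$ decreases by $A_i/B$ if $i$ fits and by at least 1 otherwise. The formula therefore holds with $\tau_i(s)\ge7\max\{\mu_i,\bar{\mathsf F}_i(s)\}+\rho_i\mathbf 1_{i\in N_+}$, which implies the claim. □

### 3.1 Rounded Sizes

Let $\kappa=12J^2/\varepsilon^4$ and $N'=\{i:\mu_i\le\kappa c_i\}$, so that $N_+\subseteq N'$. The *class* $j(i)$ of $i\in N'$ is the least $j\in\{0,\dots,J\}$ with $\mathsf E\min\{A_i/2^j,1\}\le\kappa c_i$. Obtain $A_i'$ by randomly rounding $A_i$ to an adjacent multiple of $2^{j(i)}$, with $\mathsf E[A_i'\mid A_i]=A_i$. Then $A'_i$ is an integer and

$$\mathsf P(A_i'>0)\le\kappa c_i.\tag{7}$$

Rounding preserves $\mathsf E\min\{A_i/2^j,1\}$ for every $j\ge j(i)$. In particular it preserves $\mu_i$, so the drop of $\ell$ under $A'_i$ is still at least $t_i$. Also, $c_i\mathsf P(A'_i\le s)\le\rho_i$ for $s<B$, because $A_i>B$ implies $A_i'\ge B$.

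To transfer solutions between the original and rounded instances, we smooth them in $s$. The scale of smoothing depends on the items already used, through a random set of marked items. Each item of class at least 1 is *marked* independently with probability $\pi_i=Jc_i/\varepsilon$. Such an item has $c_i<1/\kappa$, so $\pi_i\le1$. For all other items set $\pi_i=0$, and for $i\notin N'$ set $j(i)=0$.

Let $Z$ have density $\nu(z)=\frac\varepsilon2\exp(-|\varepsilon z-\ln(1/\varepsilon)|)$. The function $\ln\nu$ is $\varepsilon$-Lipschitz, and direct calculation gives

$$\mathsf P(Z<1)\le\varepsilon,\qquad\mathsf P(Z>\sigma_0)\le\varepsilon,\qquad\mathsf P(Z\ge z)\le2\varepsilon^{-2}\nu(z)\ \text{ for }z\ge0.\tag{8}$$

For a bounded nondecreasing $f:\mathbb R\to\mathbb R$, let $f^{(k)}(s)=\mathsf Ef(s+2^kZ)$.

**Lemma 3.2.** *Let $i\in N'$ and $j=j(i)$, and let $(A,\tilde A)$ be $(A_i,A_i')$ in either order.*

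*i) If $k\ge j$, then $\mathsf E[f^{(k)}(s)-f^{(k)}(s-A)]\ge e^{-\varepsilon}\,\mathsf E[f^{(k)}(s)-f^{(k)}(s-\tilde A)]$.*

*ii) If $0\le k<j$, then $\pi_i\,\mathsf E\,(f^{(j)}-f^{(k)})^+(s-A)\le\frac\varepsilon J\,\mathsf E[f^{(j)}(s)-f^{(j)}(s-A)]$.*

*Proof.* We have $f^{(k)}(s)=f(-\infty)+\int\mathsf P(2^kZ\ge x-s)\,df(x)$. Its derivative is
$$\dot f^{(k)}(s)=2^{-k}\int\nu\big(2^{-k}(x-s)\big)\,df(x),$$
which varies by a factor of at most $e^\varepsilon$ on any interval of length $2^k$.

For i), condition on $A_i=a$, and let $a_0$ be $a$ rounded down to a multiple of $2^j$. Each of the two expected decreases equals $f^{(k)}(s)-f^{(k)}(s-a_0)$ plus $(a-a_0)$ times an average of $\dot f^{(k)}$ over part of $[s-a_0-2^j,s-a_0]$. The claim follows.

For ii), the difference $\mathsf P(2^jZ\ge x)-\mathsf P(2^kZ\ge x)$ is nonpositive for $x<0$. By (8), it is at most $2\varepsilon^{-2}\nu(2^{-j}x)$ for $x\ge0$. Hence
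$$(f^{(j)}-f^{(k)})^+\le2\varepsilon^{-2}\,2^j\dot f^{(j)}.$$
Put $I=\mathsf E[f^{(j)}(s)-f^{(j)}(s-A)]$ and $\mu=\mathsf E\min\{A/2^j,1\}$. Minimality of $j$ gives $\mu\ge\kappa c_i/2$. Integrating the derivative near $s$ and near $s-A$, respectively, gives
$$I\ge e^{-\varepsilon}\mu\,2^j\dot f^{(j)}(s),\qquad I\ge e^{-\varepsilon}2^j\,\mathsf E[\dot f^{(j)}(s-A);A\ge2^j].$$
Since $\dot f^{(j)}(s-A)\le e^\varepsilon\dot f^{(j)}(s)$ when $A<2^j$, we get $2^j\mathsf E\dot f^{(j)}(s-A)\le3I/\mu$. The left side of ii) is thus at most $12\pi_iI/(\varepsilon^2\kappa c_i)=\varepsilon I/J$. □

Now let $\beta\le B$, let $g$ be monotone on $[0,\beta]$, and let $\tilde\ell$ be monotone on $[0,B]$. Extend $g$ by $g_M(s)=g_M(\beta)$ for $s>\beta$, and let $o(s)=\mathbf 1_{s>\beta}$. For $k=0,\dots,J$ define

$$Y^k_M(s)=g_M^{(k)}(s)+o^{(k)}(s)\tilde\ell_M(s),\qquad G^k=Y^k+\frac\varepsilon J\sum_{j=1}^JY^j+\varepsilon\Big(1-\frac kJ\Big)+2\varepsilon\tilde\ell.\tag{9}$$

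The term $Y^k$ pays for items of class at most $k$. An item of higher class raises $k$ if it is marked. The third term then pays for the item, and the second pays for the change of scale. By (8),

$$G^0_M(s)\le(1+\varepsilon)g_M(\beta)+4\varepsilon\tilde\ell_M(B)+\varepsilon\qquad\text{for }s\le\beta-\sigma_0.\tag{10}$$

**Lemma 3.3.** *Fix $i$ and $M\not\ni i$. If $i\in N'$, let $(A,\tilde A)$ be $(A_i,A_i')$ in either order, and suppose that*
$$g_{M\cup i}(s)-\mathsf Eg_M(s-\tilde A)\ge c_i\mathsf P(\tilde A\le s)\qquad\text{on }[0,\beta].$$
*If $i\notin N'$, let $A=A_i$. In both cases suppose that $\tilde\ell_{M\cup i}(s)-\mathsf E\tilde\ell_M(s-A)\ge t_i$ on $[0,B]$. Then, for all $k$ and $0\le s<B$,*

$$G^k_{M\cup i}(s)-(1-\pi_i)\mathsf EG^k_M(s-A)-\pi_i\mathsf EG^{\max\{k,j(i)\}}_M(s-A)\ge c_i\mathsf P(A\le s).\tag{11}$$

*Proof.* We prove (11) with $G$ given by (9) at negative capacities as well. These values are nonnegative, so replacing them by zero only increases the left side. Drops in this proof are taken under $A$. Every term of $G^k$ has a nonnegative drop, and the right side of (11) is at most $\min\{c_i,t_i\}$. Let $j=j(i)$.

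If $i\notin N'$, the drop of $2\varepsilon\tilde\ell$ is at least $2\varepsilon\kappa c_i\ge c_i$.

Next let $i\in N'$ and $k\ge j$. By Lemma 3.2 i) and monotonicity in $M$, the drop of $g^{(k)}$ is at least $e^{-\varepsilon}$ times its drop under $\tilde A$. Consider the event that $Z\ge1$ and $s+2^kZ\le\beta$, which has probability at least $1-\varepsilon-o^{(k)}(s)$. On this event $\mathsf P(\tilde A\le s+2^kZ\mid Z)\ge\mathsf P(A\le s)$, because $|A-\tilde A|\le2^k$. The drop of $g^{(k)}$ is therefore at least
$$\big(1-2\varepsilon-o^{(k)}(s)\big)\,c_i\mathsf P(A\le s).$$
The terms $o^{(k)}\tilde\ell$ and $2\varepsilon\tilde\ell$ contribute at least $(o^{(k)}(s)+2\varepsilon)t_i$, which gives (11).

Finally let $k<j$. The left side of (11) is the drop of $G^k$, minus $\pi_i\mathsf E(Y_M^j-Y_M^k)(s-A)$, plus $\pi_i\varepsilon(j-k)/J$. The last quantity is at least $c_i$. The drop of $Y^j$ is at least
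$$\mathsf E[g^{(j)}_M(s)-g^{(j)}_M(s-A)]+\tilde\ell_M(s)\,\mathsf E[o^{(j)}(s)-o^{(j)}(s-A)].$$
Apply Lemma 3.2 ii) to $g_M$ and to $o$, and use $\tilde\ell_M(s-A)\le\tilde\ell_M(s)$. This shows that the drop of $\frac\varepsilon JY^j$ covers the subtracted term. □

Let $k(M)$ be the largest class of a marked item outside $M$, or 0 if there is none. Averaging the drop of $G^{k(M)}_M$ over the mark of $i$ gives the left side of (11), with $k=k(M\cup i)$.

Let $V$ be the value function of the rounded instance, which has items $N'$ and sizes $A'_i$. Take $g=v^*$, $\beta=B$, $\tilde\ell=\ell$ and $A=A'_i$. Lemma 3.3 shows that $\mathsf EG^{k(M)}_M$ is feasible for the rounded instance on $[0,B']$. By (10),

$$V_{N'}(B')\le1+66\varepsilon\le2.\tag{12}$$

### 3.2 Sampled Items

This subsection concerns only items in $N'$ and integer capacities $0\le s\le B'$. Let $\eta=\varepsilon/(100\kappa)$ and $\omega_t=3-t\varepsilon\eta/4$. Let $T\le12/(\varepsilon\eta)$ be the first integer with $\omega_T<\varepsilon\eta$, and put $\delta=\varepsilon^2\eta/(T^2J)$. An item is *large* if $c_i>\eta$ and *small* otherwise. A small item is *tiny* if $c_i<\delta$.

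For tiny items let $h_i=\delta/c_i$ and $q_i=(1-\varepsilon)/h_i$. For the others let $h_i=q_i=1$. The *magnified* item $i$ has value $h_ic_i$. It takes each positive size with $h_i$ times the probability that $A'_i$ does, and has size zero otherwise. By (7) this defines a distribution. Let $\hat V$ be the value function of the magnified instance, and let the *sample* $R$ contain each item independently with probability $q_i$.

Our goal is to show that $\mathsf E\hat V_R(B')\le1+O(\varepsilon)$. The difficulty is that the optimal policy knows $R$ and can exploit its fluctuations. We bound this advantage by a family of linear functions of the sample.

Vectors below are indexed by the small items. For a function $f$ of capacity and a vector $u\ge0$, let
$$L_if(s)=c_i-\mathsf E[f(s)-f(s-A'_i)],\qquad L_u=\sum_iu_iL_i.$$
By (7),

$$0\le f-\tilde f\le\theta\quad\Longrightarrow\quad|L_uf-L_u\tilde f|\le\kappa\theta\,(c\cdot u).\tag{13}$$

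Let $\Phi$ be the set of vectors $\big((L_if(s)-\lambda c_i)^+\big)_i$, where $s\in\{0,\dots,B'\}$, the function $f$ is nondecreasing with values in $\eta\mathbb Z\cap[0,2]$, and $\lambda\in\kappa\eta\mathbb Z\cap[0,2]$. Then $0\in\Phi$, and $0\le\varphi\le c$ for all $\varphi\in\Phi$. Each $f$ is determined by at most $2/\eta$ thresholds, so $\ln|\Phi|=O(J/\eta)$.

With $\vee$ denoting the coordinatewise maximum, define
$$\mathcal L_0=\{0\},\qquad\mathcal L_{t+1}=\operatorname{conv}\{\varphi\vee\Lambda:\varphi\in\Phi,\ \Lambda\in\mathcal L_t\}.$$
For a set $S$ of items, let $h^S$ have entries $h_i$ on the small items of $S$ and zero elsewhere. Let
$$\operatorname{dist}_t(S,x)=\max_{\Lambda\in\mathcal L_t}\Lambda\cdot(h^S-x).$$
This quantity is nonnegative and nondecreasing in $S$.

**Lemma 3.4.** *If $R_0\subseteq N'$ and $\hat V_{R_0}(B')\le3$, then*
$$(1-\varepsilon)\hat V_{R_0}(B')\le V_{N'}(B')+\operatorname{dist}_T(R_0,\mathbf 1)+\varepsilon.$$

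*Proof.* For $0\le x\le\mathbf 1$ and a set $W$ of large items, let $\bar V_{x,W}=\mathsf EV_{M\cup W}$, where $M$ contains each small item $i$ independently with probability $x_i$. Let $\mathcal U=\{u:0\le u\le x,\ c\cdot u\le2\eta\}$. We first claim that

$$\bar V_{x,W}(s)\ge\bar V_{x-u,W}(s)+L_u\bar V_{x,W}(s)-8\kappa\eta^2,\qquad u\in\mathcal U.\tag{14}$$

Take a point on the segment from $x-u$ to $x$, and let $x'$ be that point with coordinate $i$ set to zero. By (1) and (7), the $i$-th partial derivative of $\bar V$ at the point is at least $L_i\bar V_{x',W}(s)-\kappa\eta c_i$. By (3), $0\le\bar V_{x,W}-\bar V_{x',W}\le3\eta$. So by (13) the derivative is at least $L_i\bar V_{x,W}(s)-4\kappa\eta c_i$. Integrating along the segment gives (14).

We now prove by induction on $t\le T$ that

$$(1-\varepsilon)\hat V_{S\cup W}(s)\le\bar V_{x,W}(s)+\operatorname{dist}_t(S,x)+\omega_t\tag{15}$$

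for all $x$ and $s$, all sets $S\subseteq R_0$ of small items, and all sets $W\subseteq R_0$ of large items. The case $t=0$ holds by hypothesis, and the case $t=T$ gives the lemma. Assume (15) for some $t<T$.

Call a state of the magnified instance *terminal* if it has no items, or if a large item attains the maximum in (1). At a terminal state, (15) holds with $\omega_t-\varepsilon\eta\ge0$ in place of $\omega_t$. This is clear if there are no items. If a large item $i$ is optimal, apply (15) after its insertion and then the Bellman inequality for $V$. This gives
$$(1-\varepsilon)\hat V_{S\cup W}(s)\le\bar V_{x,W}(s)+\mathsf P(A'_i\le s)\big(\operatorname{dist}_t(S,x)+\omega_t-\varepsilon c_i\big),$$
and the improved bound follows from $c_i>\eta$.

Now fix any state $(S\cup W,s)$. Keeping $s$ fixed, repeatedly remove an optimal item, until the state is terminal or the removed magnified value is at least $\eta$. Let $S'$ be the remaining small items, $a=h^{S\setminus S'}$, and $f=(1-\varepsilon)\hat V_{S'\cup W}$. Then $c\cdot a\le2\eta$. Summing (1) over the removals, and using (3) and (13), gives
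$$(1-\varepsilon)\hat V_{S\cup W}(s)\le f(s)+L_af(s)-\varepsilon\,c\cdot a+4\kappa\eta^2.$$

The expression $f(s)+L_af(s)$ is $c\cdot a$ plus an average of values of $f$, in which $f(s)$ has weight at least $1-2\kappa\eta\ge1/2$. For $u\in\mathcal U$, bound these values by (15) at $x-u$. Either $c\cdot a\ge\eta$ or the state $(S'\cup W,s)$ is terminal, and in both cases we gain at least $\varepsilon\eta/2$:
$$(1-\varepsilon)\hat V_{S\cup W}(s)\le\bar V_{x-u,W}(s)+L_a\bar V_{x-u,W}(s)+\operatorname{dist}_t(S',x-u)+\omega_t-\tfrac{\varepsilon\eta}2+4\kappa\eta^2.$$

Let $f^\circ$ be $\bar V_{x,W}$ rounded down to a multiple of $\eta$, and put $\varphi^\circ_i=L_if^\circ(s)\le c_i$. Replacing $L_a\bar V_{x-u,W}$ by $L_a\bar V_{x,W}$ costs $4\kappa\eta^2$. Applying (14) costs $8\kappa\eta^2$. Replacing $\bar V_{x,W}$ by $f^\circ$ inside $L_a$ and $L_u$ costs $4\kappa\eta^2$. Hence

$$(1-\varepsilon)\hat V_{S\cup W}(s)\le\bar V_{x,W}(s)+\min_{u\in\mathcal U}\big\{\varphi^\circ\cdot(a-u)+\operatorname{dist}_t(S',x-u)\big\}+\omega_t-\tfrac{\varepsilon\eta}2+20\kappa\eta^2.\tag{16}$$

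By the minimax theorem and linear programming duality, there are $\Lambda\in\mathcal L_t$ and $\lambda\in[0,1]$ for which the minimum in (16) equals
$$\varphi^\circ\cdot a-2\eta\lambda+\Lambda\cdot h^{S'}-x\cdot\big((\varphi^\circ-\lambda c)\vee\Lambda\big).$$
Round $\lambda$ up to a multiple $\lambda'$ of $\kappa\eta$, and let $\Lambda'=(\varphi^\circ-\lambda'c)\vee\Lambda$, which belongs to $\mathcal L_{t+1}$. Since $c\cdot a\le2\eta$, the minimum is at most
$$(\varphi^\circ-\lambda'c)\cdot a+\Lambda\cdot h^{S'}-\Lambda'\cdot x+2\kappa\eta^2\le\Lambda'\cdot(h^S-x)+2\kappa\eta^2.$$
As $22\kappa\eta^2\le\varepsilon\eta/4$, this proves (15) for $t+1$. □

Convex hulls do not affect a linear maximum. The next proof uses this to obtain a sampling error polynomial in $T$, although a policy can branch exponentially often in $T$ rounds.

**Lemma 3.5.** $\mathsf E\hat V_R(B')\le1+O(\varepsilon)$.

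*Proof.* Only tiny items contribute to $\operatorname{dist}_T(R,\mathbf 1)$. Let $|\Lambda|$ be the sum of the tiny coordinates of $\Lambda$. Let $\zeta=h^R-h^{R'}$, where $R'$ is an independent copy of $R$. Tiny coordinates of $h^R$ have mean $1-\varepsilon$, so Jensen's inequality gives $\mathsf E\operatorname{dist}_T(R,\mathbf 1)\le\mathcal R_T$, where
$$\mathcal R_t=\mathsf E\max_{\Lambda\in\mathcal L_t}\Big\{\zeta\cdot\Lambda-\frac{t\varepsilon}T|\Lambda|\Big\}.$$
Also let $\mathcal R_\Phi=\mathsf E\max_{\varphi\in\Phi}\{\zeta\cdot\varphi-\frac\varepsilon T|\varphi|\}$.

We claim that $\mathcal R_{t+1}\le\mathcal R_t+\mathcal R_\Phi$. We have $(t+1)|\varphi\vee\Lambda|\ge t|\Lambda|+|\varphi|$ and $2(\varphi_i\vee\Lambda_i)=\varphi_i+\Lambda_i+|\Lambda_i-\varphi_i|$. Writing $\Pi=\frac\varepsilon T(t|\Lambda|+|\varphi|)$, we obtain
$$\mathcal R_{t+1}\le\tfrac12\mathsf E\max_{\varphi,\Lambda}\{\zeta\cdot(\Lambda+\varphi)-\Pi\}+\tfrac12\mathsf E\max_{\varphi,\Lambda}\Big\{\sum_i\zeta_i|\Lambda_i-\varphi_i|-\Pi\Big\}.$$
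The absolute values in the last sum can be removed one coordinate at a time. Indeed, the $\zeta_i$ are independent and symmetric, and any two bounded functions $f,\tilde f$ satisfy
$$\sup(\tilde f+|f|)+\sup(\tilde f-|f|)\le\sup_{x,x'}\{\tilde f(x)+\tilde f(x')+|f(x)-f(x')|\}=\sup(\tilde f+f)+\sup(\tilde f-f).$$
Both expectations are therefore at most $\mathcal R_t+\mathcal R_\Phi$, as claimed.

Let $\theta=\varepsilon/(2T\delta)$. For tiny $i$ we have $h_i\varphi_i\le\delta$ and $q_ih_i\le1$, so
$$\mathsf Ee^{\theta\zeta_i\varphi_i}\le1+2q_i(\theta h_i\varphi_i)^2\le e^{\theta\varepsilon\varphi_i/T}.$$
Bounding the maximum of the exponentials by their sum gives $\mathcal R_\Phi\le\theta^{-1}\ln|\Phi|$. Hence
$$\mathsf E\operatorname{dist}_T(R,\mathbf 1)\le2T^2\delta\,\varepsilon^{-1}\ln|\Phi|=O(\varepsilon).$$

By Lemma 3.4 and (12), the event $\hat V_R(B')\le2$ contributes at most $1+O(\varepsilon)$ to the expectation. Adding one item changes $\hat V$ by at most 1. So if $\hat V_R(B')>2$, some $R_0\subseteq R$ has value in $(2,3]$, and Lemma 3.4 gives $\operatorname{dist}_T(R,\mathbf 1)\ge1/2$. This event therefore has probability $p_0=O(\varepsilon)$.

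To bound its contribution, scan the items in a fixed order and form consecutive groups. Close a group as soon as its sampled items have value above 2. By independence and monotonicity, at least $k$ groups close with probability at most $p_0^k$. If exactly $k\ge1$ close, subadditivity gives $\hat V_R(B')\le3k+2\le5k$. The contribution is thus at most $5p_0/(1-p_0)=O(\varepsilon)$. □

We now return to the original sizes. Sample and mark the items independently, and let $\mathsf E_i$ denote the average over these two random choices for item $i$. Define
$$g_M=(1-\varepsilon)^{-2}\hat V_{M\cap R},\qquad\hat\ell_M(s)=7(1+s/B)+\sum_{j\in M\cap R\cap N_+}\rho_j/q_j.$$
Then $\mathsf E\hat\ell=\ell$, and each $\rho_j/q_j$ is at most 1. Apply (9) with this $g$, with $\tilde\ell=\hat\ell$ and with $\beta=B'$. For $s\in[0,b]$, let $G_M(s)=G^{k(M)}_M(s)$.

Both $G$ and $\hat\ell$ depend on $M$ only through $\Omega\setminus M$, where $\Omega$ is the set of items that are sampled or marked. With $K=2/\delta$, we have $\mathsf P(i\in\Omega)\le Kt_i$. Both functions are bounded by
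$$X=2\big(1+\hat V_R(B')+\hat\ell_N(B)\big).$$
This variable has mean $O(1)$, and it changes by at most 4 when the random choices for one item change.

**Lemma 3.6.** *We have $\mathsf EG_N(b)\le1+O(\varepsilon)$. Moreover, $\mathsf E_i\Delta_iG_M(s)\ge c_i\mathsf F_i(s)$ for all $i\notin M$ and $s\in[0,b]$, whatever the random choices for the other items.*

*Proof.* The first claim follows from (10) and Lemma 3.5.

For the second, note that (9) is affine in $(g,\tilde\ell)$. It therefore suffices to check the hypotheses of Lemma 3.3 for the monotone functions $\mathsf E_ig$ and $\mathsf E_i\hat\ell$, with $A=A_i$. As in Lemma 3.1,

$$\mathsf E_i\Delta_i\hat\ell_M(s)=\tau_i(s)+\bar{\mathsf F}_i(s)\sum_{j\in M\cap R\cap N_+}\rho_j/q_j\ge t_i.\tag{17}$$

If $i\in N'$ is not tiny, the hypothesis on $g$ follows from (1). If $i$ is tiny, put $f=\hat V_{M\cap R}$ and $I=f(s)-\mathsf Ef(s-A_i')\ge0$. The magnified item fits with probability at least $1-\kappa\delta\ge1-\varepsilon$, so
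$$\hat V_{(M\cap R)\cup i}(s)-f(s)\ge h_i\big((1-\varepsilon)c_i-I\big).$$
The averaged drop of $\hat V_{M\cap R}$ under $A_i'$ is thus at least $I+q_ih_i((1-\varepsilon)c_i-I)\ge(1-\varepsilon)^2c_i$. □

### 3.3 Degree Reduction

By Lemma 3.6, $\mathsf EG$ is a nearly optimal solution of (2), but its degree may be $n$. A policy rarely uses many items of $\Omega$. We therefore interpolate $G$ only at states where few of them have been used, and add a Lyapunov function to cover the other states.

Let $m=\lceil K/\varepsilon\rceil$, $D=C_1m^4$ and $Q=1200KD$, where $C_1$ is a large absolute integer. With $\mathcal T_D$ the Chebyshev polynomial of degree $D$, define
$$p(z)=\frac{\mathcal T_D\big(\frac{Q+1-2z}{Q-1}\big)}{\mathcal T_D\big(\frac{Q+1}{Q-1}\big)},\qquad\chi=2e^{-D/\sqrt Q}\le1,\qquad r(z)=\chi^2\Big(1+\Big(\frac{6(z+1)}Q\Big)^{4D}\Big).$$
Recall that $|\mathcal T_D|\le1$ on $[-1,1]$. For $x\ge1$, the value $|\mathcal T_D(\pm x)|$ increases with $x$ and lies between $\frac12(x+\sqrt{x^2-1})^D$ and $(2x)^D$. Hence $p(0)=1$, and

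$$|p(z)|\le1\ \text{ on }[0,1],\qquad|p(z)|\le\chi\max\{1,6z/Q\}^D\ \text{ on }[1,\infty).\tag{18}$$

Given a set $\Omega'$ of items, let $z=\sum_{j\in\Omega'}y_j$, and let $\mathcal S$ be the family of subsets of $\Omega'$ with fewer than $m$ elements. Define
$$\psi_S=y_S\,p(z-|S|)^2,\qquad\Xi=r(z)\sum_{S,S'\in\mathcal S}y_{S\cup S'}.$$
The square $\psi_S$ approximates the indicator that the used items of $\Omega'$ are exactly $S$, and $\Xi$ bounds the error. On the cube, $\Xi=\sum_{U\subseteq\Omega'}\alpha_{|U|}y_U$, with coefficients $\alpha_k\ge0$ that do not depend on $\Omega'$. Every polynomial and every sum of squares below has degree $O(D)$. We write $\gamma(S)$ for the value of a polynomial $\gamma$ at the indicator vector of $S$.

**Lemma 3.7.** *The following hold.*

*i) $\sum_{S\in\mathcal S}y_S\,p(z+1-|S|)^2\preceq\Xi$.*

*ii) If $\gamma=\gamma_0+\sum_{j\in\Omega'}\gamma_j(1-y_j)$ with $\gamma_0,\gamma_j\ge0$, then $\gamma-\sum_{S\in\mathcal S}\gamma(S)\psi_S\succeq-\gamma(\varnothing)\,\Xi$.*

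*iii) $\sum_k\alpha_k(32K)^k\le1/m$.*

*Proof.* A univariate polynomial that is nonnegative on $[0,\infty)$ can be written as $f_0(x)+xf_1(x)$, where $f_0$ and $f_1$ are sums of squares of no larger degree [18]. On the cube, $y_U=y_U^2$, and $z-|U|=\sum_{j\in\Omega'\setminus U}y_j^2$ whenever $y_U=1$. Consequently $y_Uf(z)\succeq0$ whenever $f\ge0$ on $[|U|,\infty)$. With (18), this gives
$$y_Sp(z+1-|S|)^2\preceq y_Sr(z),\qquad\psi_S^2-\psi_S\preceq y_Sr(z),$$
and, for $S\ne S'$ and $j\notin S$,
$$\psi_S\psi_{S'}\preceq y_{S\cup S'}r(z),\qquad y_j\psi_S\preceq y_{S\cup j}r(z).$$
The first of these four inequalities proves i).

For any finite family of polynomials $P_a$,
$$1-\sum_aP_a=\Big(1-\sum_aP_a\Big)^2-\sum_a(P_a^2-P_a)-\sum_{a\ne a'}P_aP_{a'}.$$
Apply this to the families $\{\psi_S\}$ and $\{y_j\}\cup\{\psi_S:j\notin S\}$. We obtain $1-\sum_S\psi_S\succeq-\Xi$ and $1-y_j-\sum_{S\not\ni j}\psi_S\succeq-\Xi$. Adding these with weights $\gamma_0$ and $\gamma_j$ proves ii).

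For iii), let $\Gamma$ be geometric on $\{0,1,\dots\}$ with mean $32K$. Then $\mathsf E\binom\Gamma k=(32K)^k$, and $\mathsf E(\Gamma+1)^k\le k!\,\mathsf E\binom{\Gamma+k}k\le(33Kk)^k$. For integers $z\ge0$ we have $\sum_k\alpha_k\binom zk\le r(z)(z+1)^{2m}$. Since $33K(4D+2m)\le Q/6$,
$$\sum_k\alpha_k(32K)^k\le\mathsf E\big[r(\Gamma)(\Gamma+1)^{2m}\big]\le2\chi^2Q^{2m}=8\exp\Big(2m\ln Q-2\sqrt{D/(1200K)}\Big).$$
As $K\le m$, the square root is at least $m^{3/2}\sqrt{C_1/1200}$, whereas $\ln Q=O(\ln(C_1m))$. The right side is at most $1/m$ when $C_1$ is large enough. □

We can now prove the main result.

**Theorem 3.8.** *There is an absolute constant $C_0$ with the following property. Consider any instance with independent nonnegative item sizes, and let $\sigma>0$ and $0<\varepsilon\le1/2$. If $d\ge(\varepsilon^{-1}\log_2(2+b/\sigma))^{C_0}$, then*
$$v^*_N(b)\le\mathrm{Poly}_d(b)\le\mathrm{SOS}_d(b)\le(1+\varepsilon)\,v_N^*(b+\sigma).$$

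*Proof.* We use the normalization above and construct a solution of (6) with value $1+O(\varepsilon)$. Dividing $\varepsilon$ by an absolute constant then gives the statement.

*The interpolating polynomial.* For $S\subseteq\Omega$, let
$$H(S,s)=(1-|S|/m)^+\big(G_{N\setminus S}(s)-\hat\ell_{N\setminus S}(s)\big).$$
Taking $\Omega'=\Omega$, define
$$P(s)=\hat\ell(s)+\sum_{S\in\mathcal S}H(S,s)\psi_S.$$
Then $P_N(b)=G_N(b)$. Since $H(S,s)\ge-\hat\ell_{N\setminus S}(s)$, Lemma 3.7 ii) gives

$$P(s)\succeq-X\,\Xi.\tag{19}$$

*The drop of $P$.* Fix $i$, $s$, and the random choices for all items other than $i$. Now take $\Omega'=\Omega\setminus i$. Write $\tau=\tau_i(s)$, and let $X_i\le X+4$ be the maximum of $X$ over the choices for $i$. Recall that $\mathsf P(i\in\Omega)\le K\tau$. Put
$$\gamma=\mathsf E_i\Delta_i\hat\ell(s)-c_i\mathsf F_i(s)+K\tau X_i/m.$$
By (17), $\gamma$ has the form required in Lemma 3.7 ii), and $\gamma(\varnothing)\le3K\tau X_i$.

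For $S\in\mathcal S$, let
$$\bar H(S)=\mathsf E_i\big[H(S,s)-\mathsf EH(S\cup(\Omega\cap\{i\}),s-A_i)\big],$$
where the inner expectation is over $A_i$. Inserting $i$ lowers the factor $1-|S|/m$ by $1/m$ if $i\in\Omega$, and leaves it unchanged otherwise. Evaluating drops at $M=N\setminus(S\cup i)$, Lemma 3.6 gives
$$\bar H(S)\ge(1-|S|/m)\big(c_i\mathsf F_i(s)-\mathsf E_i\Delta_i\hat\ell_M(s)\big)-K\tau X_i/m\ge-\gamma(S).$$

Substituting $y_i=0$ and $y_i=1$ in $P$ gives
$$\mathsf E_i\Delta_iP(s)=\mathsf E_i\Delta_i\hat\ell(s)+\sum_{S\in\mathcal S}\bar H(S)\psi_S-\sum_{S\in\mathcal S}H'(S)\,y_Sp(z+1-|S|)^2.$$
Here $H'(S)=\mathsf E_i[\mathbf 1_{i\in\Omega}\,\mathsf EH(S,s-A_i)]$, which is at most $K\tau X_i$. Parts i) and ii) of Lemma 3.7 now yield

$$\mathsf E_i\Delta_iP(s)-c_i\mathsf F_i(s)\succeq-K\tau\,(X_i/m+4X_i\Xi).\tag{20}$$

*Averaging.* Let $e_k=\sum_{U\subseteq N,\,|U|=k}\prod_{j\in U}t_jy_j$ and $\Theta=\sum_k\alpha_k(2K)^ke_k$. In inequalities for $\Delta_i$, these polynomials are evaluated at $y_i=0$. Conditioning on $U\subseteq\Omega$ raises the mean of $X$ by at most $4|U|$. Therefore
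$$\mathsf E\big[(X+4)\mathbf 1_{U\subseteq\Omega}\big]\le O(1)\,(2K)^{|U|}\prod_{j\in U}t_j.$$
Take expectations in (19) and (20), and use $K/m\le\varepsilon$. For an absolute constant $C_2$,

$$\mathsf EP(s)\succeq-C_2\Theta,\qquad\Delta_i\mathsf EP(s)-c_i\mathsf F_i(s)\succeq-C_2\tau(\varepsilon+K\Theta).\tag{21}$$

*The Lyapunov function.* Let $\Psi_k=\ell\sum_{j=0}^k16^{k-j}e_j$. Inserting $i$ increases $e_j$ by $t_ie_{j-1}$, so
$$\Delta_i\Psi_k=(\Delta_i\ell)\,e_k+\sum_{j<k}16^{k-1-j}e_j\big(16\Delta_i\ell-t_i\,\mathsf E\ell_M(s-A_i)\big).$$
The polynomials $y_j$ and $1-y_j$ are squares on the cube. Lemma 3.1 thus gives $\ell\succeq1$, $\Delta_i\ell\succeq\tau\ge t_i$ and $\mathsf E\ell_M(s-A_i)\preceq16$. It follows that $\Psi_k\succeq e_k$ and $\Delta_i\Psi_k\succeq\tau e_k$. By Lemma 3.7 iii), the function $\Psi=\sum_k\alpha_k(2K)^k\Psi_k$ satisfies
$$\Psi\succeq\Theta,\qquad\Delta_i\Psi\succeq\tau\Theta,\qquad\Psi_N(b)\le16\sum_k\alpha_k(32K)^k\le16/m.$$

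By (21), the function $v=\mathsf EP+C_2(\varepsilon\ell+K\Psi)$ satisfies (6). By Lemma 3.6,
$$v_N(b)\le\mathsf EG_N(b)+32C_2\varepsilon\le1+O(\varepsilon).$$

Finally, $K=O(J\varepsilon^{-4}\eta^{-3})=O(J^7\varepsilon^{-19})$. All degrees are therefore $O(m^4)=O(J^{28}\varepsilon^{-80})$, where $J=O(\log_2(2+b/\sigma)+\log_2(1/\varepsilon))$. □

**Corollary 3.9.** *Suppose the item sizes and $b$ are integers, and let $0<\varepsilon\le1/2$. If $d\ge(\varepsilon^{-1}\log_2(2b+2))^{C_0}$, then*
$$v^*_N(b)\le\mathrm{Poly}_d(b)\le\mathrm{SOS}_d(b)\le(1+\varepsilon)\,v^*_N(b).$$

*Proof.* Take $\sigma=1/2$ and note that $v^*_N(b+1/2)=v^*_N(b)$. □

For arbitrary distributions, taking $\sigma=\varepsilon b$ shows that a degree polynomial in $1/\varepsilon$ alone gives a bound of at most $(1+\varepsilon)v^*_N((1+\varepsilon)b)$. No moment conditions are needed, so this covers the power law distributions examined in [5].

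## 4 Lower Bounds

We first show that adding higher-order item interactions to Quad cannot give Corollary 3.9, even when they are combined with the capacity terms of PP.

**Proposition 4.1.** *For every integer $b\ge1$, there is an instance with two items of deterministic integer size in which every feasible separable function satisfies $v_N(b)\ge(2-1/b)\,v^*_N(b)$.*

*Proof.* Let both items have value 1, with $A_1=1$ and $A_2=b$, so that $v^*_N(b)=1$. Let (4) be feasible, and put $a=v_{\{2\}}(b)\ge1$. Since $v_{\{2\}}(0)\ge0$, we have $w(b)-w(0)\le a$. Thus $w(s)-w(s-1)\le a/b$ for some $s\in\{1,\dots,b\}$. The constraint for item 1 at this capacity gives $f(N)-f(\{2\})\ge1-a/b$. Hence $v_N(b)\ge a+1-a/b\ge2-1/b$. □

We next show that the hierarchy cannot converge faster than polynomially in $d$. In the instance below, the optimal policy changes at a threshold in the number of remaining items, and a polynomial cannot follow this change exactly.

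**Theorem 4.2.** *For all integers $d\ge1$ and $b\ge2$, there is an instance with capacity $b$ and integer sizes such that*
$$\mathrm{Poly}_d(b)\ge\Big(1+\frac1{120(d+4)^3}\Big)v^*_N(b)\quad\text{if }b=2,\qquad\mathrm{Poly}_d(b)\ge\Big(1+\frac{a_b}{(d+4)^{b+1}}\Big)v^*_N(b)\quad\text{in general,}$$
*where $a_b>0$ depends only on $b$.*

*Proof.* We begin with $b=2$. Let $n_0=d+4$, $p=1/n_0$, $q=1-p$ and $h=\lceil d/2\rceil+2$. There are $n_0$ *random items* of value 1, each with size 1 with probability $p$ and size 0 otherwise. There is also one *fixed item* of size 1 and value $C=(1-q^h)/p\le n_0$. Thus $v^*_N(2)\le2n_0$.

With $k$ random items and capacity 0, the optimal value is $f(k)=q(1-q^k)/p$. With $k$ random items, the fixed item and capacity 1, write the optimal value as $V(k)=C+f(k)+u(k)$. Then $u(0)=0$, and (1) gives
$$V(k)=\max\{C+f(k),\ 1+qV(k-1)+pf(k-1)\}.$$
Equivalently, $u(k)=\max\{0,\,qu(k-1)+q^h-q^k\}$. It follows that $u(k)-qu(k-1)=(q^h-q^k)^+$ for $k\ge1$.

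Define the operators $\nabla_qg(k)=g(k)-qg(k-1)$ and $\nabla=\nabla_1$. The operator $\nabla\nabla_q^2$ annihilates $C+f$, so
$$\nabla\nabla_q^2V(k)=pq^h\,\mathbf 1_{k=h+1}\quad(k\ge3),\qquad\big|\nabla^{d+1}\nabla_q^2V(d+3)\big|=pq^h\binom d{\lfloor d/2\rfloor}.$$

Let $v$ be feasible and of degree at most $d$. By averaging, we may assume that it is symmetric in the random items. Its values at the states defining $V(k)$ then form a polynomial $P(k)\ge V(k)$ of degree at most $d$. The operator $\nabla^{d+1}\nabla_q^2$ annihilates $P$, and its coefficients are at most $8\binom d{\lfloor d/2\rfloor}$ in absolute value. Therefore

$$\sum_{k=0}^{n_0-1}\big(P(k)-V(k)\big)\ge\frac{pq^h}8\ge\frac p{8e}.\tag{22}$$

At capacity 2 or more, it is optimal to insert a random item while one remains. Indeed, the fixed item and a following random item both fit with certainty, so their order can be exchanged. Under this policy, the first nonzero size leaves exactly $k$ random items with probability $pq^{n_0-1-k}\ge p/e$. Along an optimal policy, $v-v^*$ is a nonnegative supermartingale. Hence
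$$v_N(2)-v^*_N(2)\ge\frac pe\cdot\frac p{8e}\ge\frac1{60n_0^2},$$
and dividing by $v_N^*(2)\le2n_0$ proves the first claim.

For general $b$, add $b-2$ more random items. With probability $p^{b-2}$, the first $b-2$ insertions all have size 1, and we reach the initial state above. The absolute gap is thus at least $p^{b-2}/(60n_0^2)$, while $v^*_N(b)\le bn_0$. The second claim holds with $a_b=1/(60b)$. □

## 5 Conclusions

We have studied polynomial value function approximations for the dynamic knapsack problem with stochastic item sizes. Separable approximations have a worst-case gap of at least 2, however many item interactions they include. Once the coefficients depend on capacity, a degree polynomial in $1/\varepsilon$ and $\log b$ gives an $\varepsilon$-optimal bound for every instance with integer data. The degree is independent of the number of items, and the bound is the value of an explicit semidefinite program. This supplies the worst-case guarantee sought in [5], although not the empirically efficient algorithm also requested there.

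Several questions remain. There is a wide gap between the exponent in Theorem 3.8 and the lower bound $d=\Omega(\varepsilon^{-1/3})$ from Theorem 4.2. We also do not know whether the dependence on $\log b$ is necessary. Removing it would require a finer treatment of policies that use items on many different size scales. Finally, our construction selects interactions by sampling items with probability proportional to their value, and it would be interesting to test this rule within the column generation algorithm of [6].
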